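# Constant-Error Stationary Equilibria of Two Weakly-Coupled Periodic Agents Are PPAD-Hard under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence

**General Terms**

Algorithms, Theory

**Keywords**

planning, game theory, independent chains, PPAD

## 1. INTRODUCTION

A long-standing hope in multi-agent planning is that independence among the agents makes partially observable stochastic games (POSGs) tractable. Guo and Lesser [11] proposed a model in which agents have separate transitions and rewards and can only block one another's actions. They proved that deciding whether an equilibrium with given payoffs exists is NP-hard. Optimal cooperative planning with such restrictions was later shown to be NEXP-complete [1]. These results concern good outcomes, and they use restrictions to pass information between agents. They leave open a more modest goal: find *some approximate* equilibrium when restrictions do not even affect how the agents move.

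That case is a stochastic game with independent chains [2, 8]. Etesami [8] proved that exact stationary equilibria of such games are PPAD-hard, by embedding a matrix game. For two agents and constant error, this embedding cannot rule out efficient approximation. Matrix games have a quasi-polynomial approximation scheme [16], which is essentially optimal under the exponential time hypothesis (ETH) for PPAD [18]. Constant-error PPAD-hardness is known when the agents observe a common state and must be near-optimal from every state [7, 9]. Independent agents have no such state.

In this paper, we show that there is no quasi-polynomial scheme for stationary equilibria of two independent agents, unless all of PPAD can be solved in quasi-polynomial time. The agents have three actions each, periodic dynamics, and long-run average payoffs in $[0,1]$. Their only interaction is that an agent standing on a bridge prevents the other from collecting a reward. The reduction starts directly from End-of-Line and uses no conjecture, in particular not the "PCP for PPAD" conjecture of [3]. It also determines the dependence on the period $p$. A simple grid search takes time exponential in $p$, and under ETH for PPAD the exponent cannot be lowered to $p^{1-\gamma}$.

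The difficulty is that an approximately optimal agent may neglect a constant fraction of all time steps, and it sees its own chance moves. A check involving few time steps therefore cannot be enforced. We build an MDP that can correlate with a long sequence only by following the codeword of a string accepted by a given circuit. We then use spot checks to make an agent write the image, under a hard map, of the codewords that it reads.

Several ingredients are borrowed. The folding of polynomials comes from proximity tests [4], the merging of claims from interactive proofs [10], and the one-pass evaluation of extensions from streaming proofs [5]. Noise-resilient streaming [12] is related, but its errors do not depend on the decoder's coins. The hard map adapts the path constructions of [13, 15, 18]. Imitation through a quadratic loss is standard; see [18].

## 2. FORMAL MODEL

In the model of [11], agent $i$ has local states $S_i$, an initial distribution, actions $A_i$, and local transition and reward functions. A function $B_i$ maps the joint state to the actions available to agent $i$. A *bridge game* is a two-agent instance with the following properties, where $j$ denotes the other agent.

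- $S_i$ has a subset $O_i$ of states *on the bridge* and a subset $C_i$ of *collection sites*.
- The action *collect* is available to agent $i$ exactly when $s_i\in C_i$ and $s_j\notin O_j$. All other actions are always available.
- At a collection site, all actions have the same transition law and the same reward, except that *collect* adds a nonnegative bonus.
- Rewards, including bonuses, lie in $[0,1]$.

We write $N$ for the size of the explicit description of the game.

DEFINITION 1. *A* local policy *maps the current local state and available action set to a distribution over available actions. The payoff $U_i$ is the long-run average expected reward. A pair of local policies is an* $\varepsilon$-equilibrium *if neither agent gains more than $\varepsilon$ by switching to another local policy.*

These are the stationary policies of [11], with randomization allowed. Under them, the two local states are independent Markov chains. Collecting whenever possible does not affect the other agent and cannot hurt the collector. Making this change preserves $\varepsilon$-equilibria, so we assume it throughout.

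DEFINITION 2. *A bridge game has* period $p$ *if each $S_i$ is divided into layers $0,\dots,p-1$, every transition advances one layer modulo $p$, and under every local policy the chain observed at layer $0$ has a single recurrent class, which is aperiodic.*

The case $p=1$ is the usual aperiodic unichain assumption. For an example with larger $p$, consider two rovers that each return to base every $p$ steps. Each chooses its own route, and it loses a sample whenever the other rover is on the bridge at the moment of collection.

Let $x_i$ be the stationary state-action frequencies of agent $i$'s motion. In a unichain MDP these vectors form the polytope given by the flow equations, and a policy is recovered from a vector by normalization [17]. An agent starting in layer $\ell$ is in layer $\ell+t$ at time $t$, and its law approaches $p$ times the restriction of $x_i$ to that layer. Along each residue class $t$ modulo $p$, three quantities therefore converge to linear functions of $x_i$: the probability $b_{i,t}$ of being on the bridge, the expected base reward $r_{i,t}$, and the expected bonus on offer $c_{i,t}$. By independence,
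$$U_i=\frac1p\sum_{t=0}^{p-1}\bigl(r_{i,t}+c_{i,t}(1-b_{j,t})\bigr).\tag{1}$$
These payoffs are affine in each agent's frequencies, so an exact equilibrium exists by Nash's theorem.

## 3. COMPLEXITY

We state our search problem, denoted $\varepsilon$-BRIDGE, as follows: given a bridge game of period $p$ with its layers, find an $\varepsilon$-equilibrium.

We reduce from End-of-Line, the defining problem of PPAD [6]. Successor and predecessor circuits of total size $n$ describe a directed graph on $\{0,1\}^m$, without loops and with in- and out-degrees at most one. A given vertex $o$ has an outgoing edge and no incoming edge. A *solution* is any other vertex of total degree one. ETH for PPAD [3, 18] asserts that this problem requires time $2^{\widetilde\Omega(n)}$. Quasi-polynomial means $2^{(\log n)^{O(1)}}$.

THEOREM 1. *There is a constant $\varepsilon>0$ with the following property. For every fixed $\gamma>0$, an End-of-Line instance of size $n$ can be transformed in quasi-polynomial time into a bridge game with three actions per agent and period $O(n^{1+\gamma})$. Every $\varepsilon$-equilibrium of the game yields a solution, in time quasi-polynomial in $n$ and polynomial in the length of the equilibrium.*

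COROLLARY 1. *For this $\varepsilon$, the problem $\varepsilon$-BRIDGE has no quasi-polynomial algorithm unless every problem in PPAD has one. Under ETH for PPAD, it has no algorithm with running time $2^{p^{1-\gamma}(\log N)^{O(1)}}$ for any $\gamma\in(0,1)$.*

Proof: The first claim is immediate. An algorithm of the second kind would solve End-of-Line in time $2^{n^{1-\gamma^2}(\log n)^{O(1)}}$. □

The rest of this section proves Theorem 1. We fix a large absolute integer $J$, chosen in Section 3.5, and put $\eta=1/J$. We assume that $n$ is large, since small instances can be solved directly.

### 3.1 A code that can be checked in one pass

Fix an integer $\kappa>3/\gamma$. Let $k=\lceil(\log n)^\kappa\rceil$, and let $d$ be least with $\nu:=k^d\ge n\log n$. Put $\theta=\eta/(4(d+1))$. Let $K$ be the least power of two with $K\ge4dk/\theta^2$, let $F$ be the field of size $K$, and put $M=K^d$. Since $K/k=O(d^3)$ and $d\sim\log n/(\kappa\log\log n)$,
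$$2^d\nu\le M\le n^{1+3/\kappa+o(1)}.\tag{2}$$

A *word* is a function $w:F^d\to F$. A *codeword* is a polynomial over $F$ of degree less than $k$ in each variable. Fix $G\subseteq F$ of size $k$, and index the coordinates of $F^\nu$ by $G^d$. Each $Z\in F^\nu$ extends to a unique codeword $f_Z$, and every codeword arises this way. Bit strings are regarded as elements of $F^\nu$ by padding with zeros. Distinct codewords agree on at most a fraction $\delta:=dk/K\le\theta^2/4$ of the positions.

A *profile* $y$ assigns a distribution $y_t$ on $F$ to each $t\in F^d$. The *agreement* of a word with a profile is
$$\langle w,y\rangle=\operatorname{avg}_t\,y_t(w(t)).$$
For distinct codewords $f_1,\dots,f_\ell$,
$$\sum_{i=1}^\ell\langle f_i,y\rangle\le1+\binom\ell2\delta.\tag{3}$$
Indeed, at each position the sum is at most one plus the number of pairs that coincide there. Taking $\ell=\lceil2/\theta\rceil$ shows that at most $2/\theta$ codewords have agreement at least $\theta$. Likewise, at most $2/\eta$ have agreement at least $\eta$. These facts also hold with fewer than $d$ variables.

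Let $E$ be the smallest extension field of $F$ with
$$|E|\ge\frac{dk}{\theta}\Bigl(M(2K/\theta)^{k+1}+\frac{32\nu}{\theta}\Bigr).$$
Its size is quasi-polynomial.

For $c\in E^j$ and $w:F^j\to F$, we define $\operatorname{val}_c(w)$ recursively. If $j=0$, it is the single symbol of $w$. Otherwise write $c=(c_1,c')$. If some $\varphi\in E[X]$ of degree less than $k$ satisfies
$$\operatorname{val}_{c'}(w(a,\cdot))=\varphi(a)\quad\text{for all }a\in F,$$
then $\operatorname{val}_c(w)=\varphi(c_1)$. In all other cases the value is undefined.

A codeword $f$ has value $f(c)$. The value of any word can be computed in one pass, in lexicographic order, by storing at most $K$ elements of $E$ for each of the $d$ levels. Many words other than codewords have a value. The next lemma shows that they bring little advantage against a fixed profile, even when they are chosen after $c$.

LEMMA 1. *Fix a profile $y$ and choose $c\in E^d$ uniformly. With probability at least $1-\theta$, every word $w$ with a defined value satisfies one of the following:*

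1. *$\langle w,y\rangle\le\eta/4$.*
2. *Some codeword $f$ has $\langle f,y\rangle\ge\theta$, $f(c)=\operatorname{val}_c(w)$, and $\langle w,y\rangle\le\langle f,y\rangle+\eta/4$.*

Proof: A prefix $\pi\in F^{d-j}$ specifies a block of positions of *height* $j$. Within that block, we measure agreement against the restriction of $y$, written $\langle\cdot\rangle$, and evaluate at the last $j$ coordinates of $c$. Let $\Lambda_\pi$ be the set of $j$-variable codewords with agreement at least $\theta$. It has at most $2/\theta$ members and does not depend on $c$.

Choose a block $\pi$ of height $j\ge1$, distinct $a_0,\dots,a_k\in F$, and $f_i\in\Lambda_{\pi a_i}$. Let $L_1,\dots,L_k$ be the Lagrange basis on $a_1,\dots,a_k$, and form
$$f_0-\sum_{i=1}^kL_i(a_0)f_i.$$
Call $c$ *good* if no nonzero polynomial of this form vanishes at the last $j-1$ coordinates of $c$. There are at most $M(2K/\theta)^{k+1}$ choices. Each nonzero polynomial vanishes with probability at most $dk/|E|$. Hence $c$ is good with probability at least $1-\theta$.

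For good $c$, we prove the assertion in every block of height $j$, with $(j+1)\theta$ in place of $\eta/4$. At height zero every word is a codeword, so the assertion holds.

At height $j\ge1$, let $\varphi$ be the polynomial defining the value of $w$. Let $A$ be the set of $a\in F$ for which $w(a,\cdot)$ satisfies the second alternative, with witness $f_a$. By induction,
$$\langle w\rangle\le\frac1K\sum_{a\in A}\langle f_a\rangle+j\theta.$$
If $|A|<k$, the first alternative follows from $k/K\le\theta$.

Otherwise choose distinct $a_1,\dots,a_k\in A$ and put $f(X,\cdot)=\sum_iL_i(X)f_{a_i}$. Write $c'$ for the last $j-1$ coordinates of $c$. The polynomials $f(X,c')$ and $\varphi(X)$ agree at $k$ points, so they are equal. Thus $f$ has the same value as $w$. For every other $a\in A$, the polynomial $f_a-f(a,\cdot)$ vanishes at $c'$, so it is zero because $c$ is good. Agreements are nonnegative, and therefore $\langle w\rangle\le\langle f\rangle+j\theta$. This gives the second alternative if $\langle f\rangle\ge\theta$, and the first otherwise. □

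### 3.2 The reader

LEMMA 2. *Let $X\subseteq\{0,1\}^m$ be decided by a circuit of fan-in two with at most $\nu$ inputs and gates in total. In quasi-polynomial time one can construct a layered MDP, the* reader *for $X$. It has $O(\nu)$ silent rounds and then emits a word $w$, one symbol per round. It has the following properties.*

*(a) For every $x\in X$, some policy emits $f_x$ with probability one.*

*(b) For every profile $y$ and every randomized, history-dependent policy,*
$$\mathbb E\langle w,y\rangle\le\max_{x\in X}\langle f_x,y\rangle+\eta,$$
*where an empty maximum is zero.*

Proof: We convert the circuit into a program on registers $Z\in F^\nu$. An instruction has the form $Z(i)\leftarrow g(Z(i),Z(l))$, where $g:F^2\to F$ is a partial function with nonempty domain. The program fails if the arguments lie outside the domain.

One instruction per register checks that the input is a bit string padded with zeros. Two instructions per gate evaluate the circuit, and one checks the output. After padding there are $s=4\nu$ instructions, and the program succeeds exactly on $X$. Write $Z_j$ for the registers after $j$ instructions.

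*Silent rounds.* The state holds a pair $(c,v)$, interpreted as the claim $f_{Z_j}(c)=v$. Initially $j=s$, chance chooses $c\in E^d$ uniformly, and the agent chooses $v\in E$. The instructions are then processed backward.

For instruction $j$, the agent names a pair $(a,a')$ in the domain of $g$. Let $I_i$ be the codeword extending the indicator of register $i$. We obtain three claims about $f=f_{Z_{j-1}}$:
$$f(c)=v-(g(a,a')-a)I_i(c),\qquad f(i)=a,\qquad f(l)=a'.$$
Fix distinct $\tau_0,\tau_1,\tau_2\in E$. Let $\psi:E\to E^d$ be the curve of degree at most two that passes through $c,i,l$ at these parameters. The agent names a polynomial $\varphi$ of degree at most $2dk$ that takes the three claimed values there. Chance draws $\tau$ uniformly from $E\setminus\{\tau_1,\tau_2\}$, and the new pair is $(\psi(\tau),\varphi(\tau))$.

The coefficient of $c$ in $\psi(\tau)$ is nonzero. Hence the point remains uniform, whatever the agent does.

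*Emission.* Given the final pair $(c,v)$, the agent emits a word with $\operatorname{val}_c(w)=v$. To enforce this, the state stores the memory of the one-pass evaluation. A symbol that admits no valid completion is replaced by the least symbol that does. These symbols are found by backward reachability. If no word has value $v$, chance emits uniform symbols instead. Every state and choice has a description of polylogarithmic length, so the construction takes quasi-polynomial time.

For (a), the agent tells the truth about the run on $x$, taking $\varphi=f_{Z_{j-1}}\circ\psi$. It ends with $v=f_x(c)$ and can emit $f_x$.

For (b), fix $Z\in F^\nu\setminus X$ and consider the first instruction that fails on $Z$. The pair named for that instruction is not the true pair, so one of the three claims is false. Whenever one of the three claims is false, $\varphi\ne f\circ\psi$. The new claim is then false except with probability $2dk/(|E|-2)$. A false claim in turn makes one of the next three claims false. Hence the final pair satisfies $f_Z(c)=v$ with probability at most $4sdk/|E|$.

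We take a union bound over the at most $2/\theta$ vectors $Z\notin X$ with $\langle f_Z,y\rangle\ge\theta$. Except with probability $\theta$, none of them satisfies $f_Z(c)=v$. Except with a further probability $\theta$, Lemma 1 applies. Every word of value $v$ then has agreement at most $\max_{x\in X}\langle f_x,y\rangle+\eta/4$. Uniform emission has expected agreement $1/K$. The total excess is at most $2\theta+\eta/4+1/K\le\eta$. □

LEMMA 3. *Given a rational profile $y$, all $x\in\{0,1\}^m$ with $\langle f_x,y\rangle\ge1/5$ can be listed in time quasi-polynomial in $n$ and polynomial in the length of $y$.*

Proof: Extend prefixes one bit at a time. For each prefix, build the reader for its set of extensions and maximize $\mathbb E\langle w,y\rangle$ by dynamic programming. Keep the prefix if the optimum is at least $1/5$. By Lemma 2(a), no required prefix is lost. By Lemma 2(b), every kept prefix has an extension with agreement at least $\eta$. At most $2/\eta$ prefixes of each length therefore survive, and the final candidates are checked directly. □

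### 3.3 A map with no spurious fixed points

Subdivide every edge of the End-of-Line graph into four. This adds two bits to each vertex, keeps the circuit size $O(n)$, and preserves the solutions. Every cycle now has length at least eight. From here on, $m$ and the graph refer to the subdivided instance.

For an edge $e=(u_0,u_1)$, let $u_{-1},u_{-2}$ be the successive predecessors of $u_0$, and let $u_2,u_3$ be the successive successors of $u_1$. At the end of a path, the last vertex is repeated. Call $e$ *terminal* if one of these six vertices is a solution. A nonterminal edge has three properties:

- $u_2$ and $u_3$ lie outside $e$.
- If $u_0\ne o$, then $o,u_{-1},u_{-2}$ lie outside $e$.
- If $u_0=o$, then $u_{-1}=u_{-2}=o$.

Write $[u]$ for the point mass at $u$. For $x\in[-2,3]$, let $\Gamma_e(x)$ interpolate linearly between the distributions $\Gamma_e(j)=[u_j]$ at integers $j$.

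For $a,b\in[0,1]$, put $\rho=a+b$. Let $\alpha(\rho)$ be $0$ up to $0.8$ and $1$ from $0.85$ on. Let $\beta(\rho)$ be $-2$ up to $0.85$ and $2$ from $0.9$ on. Both are linear in between. Define
$$\lambda=\frac{(b-\frac14)_+}{(a-\frac14)_++(b-\frac14)_+},\qquad
\Phi(e,a,b)=(1-\alpha)[o]+\alpha\,\Gamma_e(\lambda+\beta),$$
with $\Phi=[o]$ when $\rho\le0.8$. Thus a heavy edge is moved forward, a somewhat lighter edge is moved backward, and a light edge is sent to the origin.

The distribution $\Phi$ is a mixture of $[o],[u_{-2}],\dots,[u_3]$ with weights that depend only on $(a,b)$. The denominator of $\lambda$ is at least $0.3$ when $\rho\ge0.8$, so these weights have an absolute Lipschitz constant.

Let $h$ assign weights in $[0,1]$ to the vertices, with total at most $1.01$ on any four distinct vertices. Write $h(e)=h(u_0)+h(u_1)$ and $Q(e)=h(u_0)^2+h(u_1)^2$. Define
$$\begin{aligned}\operatorname{score}(e,a,b)&=2a\,h(u_0)+2b\,h(u_1)-a^2-b^2\\&=Q(e)-(a-h(u_0))^2-(b-h(u_1))^2.\end{aligned}$$
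Abbreviate $\Phi[e]=\Phi(e,h(u_0),h(u_1))$. Choose an edge $e^*$ maximizing $Q$, and put $Q^*=Q(e^*)$ and $q=\Phi[e^*]$.

LEMMA 4. *There are absolute constants $C\ge64$ and $\zeta>0$ such that:*

*(a) If $\operatorname{score}(e,a,b)\ge Q^*-D$, then $\|\Phi(e,a,b)-q\|_1\le C\sqrt D$.*

*(b) If $\|h-q\|_\infty\le\zeta$, then some terminal edge contains a vertex of weight at least $1/5$.*

Proof: For (a), we may assume $D\le10^{-3}$, since the bound is otherwise trivial. We have $Q^*-Q(e)\le D$, and $a,b$ are within $\sqrt D$ of $h(u_0),h(u_1)$. By the Lipschitz property, it suffices to compare $\Phi[e]$ with $\Phi[e^*]$ when $e\ne e^*$.

If both edges have weight at most $0.8$, both distributions are $[o]$. Otherwise name the two edges $e',e''$ so that $h(e')>0.8$. The vertices of $e''$ outside $e'$ have total weight below $0.21$. Disjoint edges would give $Q(e')>0.32$ and $Q(e'')<0.05$, which is impossible. So the edges share exactly one vertex $u$.

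Let $v',v''$ be their other endpoints. Then $|h(v')^2-h(v'')^2|\le D$, and hence $|h(v')-h(v'')|\le\sqrt D<0.04$. Both weights are below $1/4$, so $\lambda$ selects the endpoint $u$ on either edge whenever $\alpha>0$. Both distributions therefore mix $[o]$ with the point at signed distance $\beta$ from $u$. The arguments of $\alpha$ and $\beta$ differ by at most $\sqrt D$, which proves (a).

For (b), suppose that no such terminal edge exists. We first show that $q$ is supported on one edge. This is clear when $\alpha(h(e^*))$ is $0$ or $1$. Otherwise $h(e^*)>0.8$, so $e^*$ is nonterminal. Also $\beta=-2$, so $q$ is supported on $\{o,u_{-2},u_{-1}\}$. If the tail of $e^*$ were not $o$, this set would miss $e^*$, giving $h(e^*)\le2\zeta$. Hence the tail is $o$ and $q=[o]$.

Let $e$ be an edge supporting $q$. Then $h(e)\ge1-2\zeta\ge0.9$, so $e$ is nonterminal. Its image $\Phi[e]$ is supported on its vertices $u_2,u_3$, which lie outside $e$. Thus $\|\Phi[e]-q\|_1=2$. On the other hand,
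$$Q(e)\ge\|q\|_2^2-4\zeta\ge Q^*-8\zeta.$$
Part (a) gives $2\le C\sqrt{8\zeta}$, a contradiction for small $\zeta$. □

### 3.4 The game

Each agent has the actions $0$, $1$ and *collect*. Larger choices are spelled out in binary during *free steps*, which carry no reward. An invalid string selects a fixed valid choice.

A *slot* consists of $J$ free steps and two display steps. An agent *shows* $1$ by being on the bridge only in the first display step, and shows $0$ by being there only in the second. Both agents are at collection sites in both display steps. Each can therefore collect exactly once, at a time determined by the other's bit. By setting the two bonuses, we can pay it any amount in $[0,1]$ that depends on its own state and on that bit.

A *block* consists of $K$ free steps followed by one slot for each $\xi\in F$. A *half* consists of $MK$ free steps followed by one block for each $t\in F^d$, in lexicographic order. A cycle consists of two halves, so
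$$p=2(J+4)MK=O(n^{1+\gamma})$$
by (2). Layer $0$ of each agent is a single state. Agent 2 starts there. Agent 1 starts there with probability $1/2$, and otherwise in a fixed state of layer $p/2$.

Let $\chi_\sigma(\xi)$, for $\sigma,\xi\in F$, be a $K\times K$ Hadamard matrix, with entries $\pm1$ and orthogonal rows. Write $\omega_i$ for the bit shown by agent $i$.

**Agent 2 imitates.** In every slot it chooses $\pi\in\{0,\eta,\dots,1\}$. Chance draws $\omega_2$ with mean $\pi$. The agent is paid $1-(\pi-\omega_1)^2$.

**Agent 1 writes in its first half.** In block $t$ it chooses a $J$-tuple of symbols, with empirical distribution $\mu_t$. Chance draws $\sigma$ from $\mu_t$, and the agent shows $(1+\chi_\sigma(\xi))/2$ in slot $\xi$. It is paid nothing in this half.

The state also stores one pair by reservoir sampling. In the $j$-th block, after the agent has chosen, chance overwrites the stored pair by $(t,\mu_t)$ with probability $1/j$. Let $(T,\mu)$ be the final pair. The event $T=t$ has probability $1/M$ and depends only on coins tossed after $\mu_t$ is chosen. For every function $g$, therefore,
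$$\mathbb E\,g(T,\mu)=\operatorname{avg}_t\,\mathbb E\,g(t,\mu_t).\tag{4}$$

**Agent 1 reads in its second half.** It shows $0$ throughout. Chance first draws $r\in F^d$ uniformly. The agent then declares $a,b\in\{0,\eta,\dots,1\}$ and symbols $\sigma_{-2},\dots,\sigma_3,\sigma'_0,\sigma'_1$. An edge *fits* the declaration if
$$f_{u_j}(T)=\sigma_j\quad(-2\le j\le3),\qquad f_{u_i}(r)=\sigma'_i\quad(i=0,1).$$
Let $\mu'$ be the distribution on $F$ with the mixture weights of $\Phi(\cdot,a,b)$, using $f_o(T)$ in place of $o$ and $\sigma_j$ in place of $u_j$.

Let $X_0$ be the set of tails of fitting edges, and $X_1$ the set of heads. The agent runs the readers for both sets. Their silent rounds take place in the opening free steps. They then emit words $w_0,w_1$, one symbol each per block. In slot $(t,\xi)$ the agent is paid $(R+16)/32$, where
$$R=2\bigl(a\chi_{w_0(t)}(\xi)+b\chi_{w_1(t)}(\xi)\bigr)(4\omega_2-1)-a^2-b^2-\|\mu-\mu'\|_1.$$
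Since $-16\le R\le12$, this payment lies in $[0,1]$.

**Size.** For a fixed position $t$, the map $u\mapsto f_u(t)$ is linear over $GF(2)$ and needs $O(m\log K)$ gates. Thus $X_0$ and $X_1$ have circuits of size $O(n\log\log n)$, and Lemma 2 applies. The declaration and the silent rounds take $\nu(\log n)^{O(1)}$ binary steps, which is at most $M$ by (2). The choices in a block take at most $J\log_2K\le K$ steps. Every state has a description of polylogarithmic length, so the game can be constructed in quasi-polynomial time.

### 3.5 Equilibria of the game

Proof of Theorem 1: Set $\varepsilon=\eta^2/(J+4)$ and fix an $\varepsilon$-equilibrium. There is one slot per $J+4$ steps, so neither agent can raise its average payment per slot by more than $\eta^2$. All constants hidden by $O(\cdot)$ below are absolute and independent of $\eta$.

Agent 1 uses a local policy and passes through its layer-0 state in every cycle. Its complete cycles therefore all have the same law, whichever initial state was drawn. Let $y_t=\mathbb E\mu_t$ be the law of the symbol that it writes in block $t$. Put $h(u)=\langle f_u,y\rangle$. By (3), $h$ satisfies the assumption of Section 3.3, which defines $e^*$, $Q^*$ and $q$. Let $q_t$ be the law of $f_u(t)$ when $u$ is drawn from $q$. We show that $y$ is close to $(q_t)$.

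*Step 1: agent 2 reproduces the profile.* During either half of agent 2's cycle, agent 1 is writing with probability $1/2$. Its mean bit $\bar y_{t,\xi}$ in slot $(t,\xi)$ therefore satisfies $4\bar y_{t,\xi}-1=\sum_\sigma y_t(\sigma)\chi_\sigma(\xi)$. Orthogonality gives
$$\operatorname{avg}_\xi\,\chi_\sigma(\xi)(4\bar y_{t,\xi}-1)=y_t(\sigma).\tag{5}$$
Agent 2's expected payment in that slot is $1-\bar y(1-\bar y)-\mathbb E(\pi-\bar y)^2$. It could keep the last term at most $\eta^2$ in every slot. In the equilibrium, this term thus averages at most $2\eta^2$. Let $z_{t,\xi}$ be agent 2's mean bit, averaged over its two halves. By Jensen's inequality,
$$\operatorname{avg}_{t,\xi}|z_{t,\xi}-\bar y_{t,\xi}|\le2\eta.\tag{6}$$

*Step 2: the objective of agent 1.* Hold agent 2's policy and the profile $y$ fixed. Under any local policy of agent 1, its reading half meets each half of agent 2 with probability $1/2$, independently of its own trajectory within the cycle. In computing $\mathbb ER$, we may therefore replace $\omega_2$ by $z_{t,\xi}$. By (5) and (6), the average of $\mathbb ER$ over the slots is within $32\eta$ of $\mathbb EW$, where
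$$W=2a\langle w_0,y\rangle+2b\langle w_1,y\rangle-a^2-b^2-\|\mu-\mu'\|_1.$$
So the equilibrium policy maximizes $\mathbb EW$ up to $O(\eta)$.

Consider the following plan. Write $\mu_t$ within $O(\eta)$ of $q_t$, which has at most three atoms. Declare the true symbols of $e^*$, with $a,b$ within $\eta$ of the weights of its endpoints. Emit the codewords of these endpoints, using Lemma 2(a). This plan achieves $\mathbb EW\ge Q^*-O(\eta)$. A cycle is a layered MDP with additive rewards, so some local policy does at least as well. Hence, in the equilibrium,
$$\mathbb EW\ge Q^*-O(\eta).\tag{7}$$

*Step 3: profitable declarations are accurate.* At most $2/\eta$ vertices have weight at least $\eta$. Let $\Lambda$ consist of these vertices and their neighbors. Call $r$ *separating* if the symbols $f_u(r)$, for $u\in\Lambda$, are distinct. This fails with probability at most $18\delta/\eta^2=O(1/d^2)$, which is at most $\eta$ for large $n$.

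Condition on the history of the cycle through the declaration, with $r$ separating. Put
$$h_i=\max_{u\in X_i}h(u),\qquad S=2ah_0+2bh_1-a^2-b^2,\qquad D=Q^*-S+4\eta.$$
For each reader, the chance moves of the other are only additional randomization of the policy. Lemma 2(b) therefore bounds the conditional expectation of $W$ by
$$S+4\eta-\|\mu-\mu'\|_1=Q^*+8\eta-D-\|\mu-\mu'\|_1.\tag{8}$$
We claim that
$$D\ge0\quad\text{and}\quad\|\mu'-q_T\|_1\le C\sqrt D.\tag{9}$$

Suppose first that $h_0,h_1\ge\eta$. Let $e=(u_0,u_1)$ be a fitting edge with $h(u_0)=h_0$, and let $v\in X_1$ have $h(v)=h_1$. Both $u_1$ and $v$ lie in $\Lambda$, and $f_{u_1}(r)=\sigma'_1=f_v(r)$. Hence $v=u_1$ and $S=\operatorname{score}(e,a,b)$.

If exactly one $h_i$ is at least $\eta$, take a fitting edge $e$ whose endpoint $u_i$ attains it. Then $S\le\operatorname{score}(e,a,b)+2\eta$.

In both cases $Q^*\ge\operatorname{score}(e,a,b)\ge Q^*-D$. Since $e$ fits, $\mu'$ is the image of $\Phi(e,a,b)$ under $u\mapsto f_u(T)$. Taking images does not increase $\ell_1$ distance, so (9) follows from Lemma 4(a).

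Finally, if $h_0,h_1<\eta$, then $D\ge Q^*+a^2+b^2$. When $D<0.32$, both $a+b$ and $h(e^*)$ are below $0.8$, so $\mu'=q_T=[f_o(T)]$. When $D\ge0.32$, (9) is trivial. This proves the claim.

*Step 4: the profile is a fixed point.* We always have $W\le4$, so nonseparating $r$ contributes at most $4\eta$ to $\mathbb EW$. Comparing (7) with (8) gives
$$\mathbb E\bigl[(D+\|\mu-\mu'\|_1)\,\mathbf 1_{r\text{ separating}}\bigr]=O(\eta).$$
By (9), the triangle inequality and Jensen's inequality, $\mathbb E\|\mu-q_T\|_1=O(\sqrt\eta)$. By (4) and convexity,
$$\operatorname{avg}_t\|y_t-q_t\|_1=O(\sqrt\eta).$$
For each vertex $u$, the distance of the code places $\operatorname{avg}_t q_t(f_u(t))$ between $q(u)$ and $q(u)+\delta$. Since $\delta\le\eta^2$, we obtain $\|h-q\|_\infty=O(\sqrt\eta)$. We now choose $J$ so that this bound is at most $\zeta$. This fixes $\varepsilon$ independently of $\gamma$ and $n$.

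By Lemma 4(b), some vertex of weight at least $1/5$ is within distance three of a solution. Compute $y$ from agent 1's policy, list all such heavy vertices by Lemma 3, and inspect their neighborhoods. □

## 4. THE GRID ALGORITHM

We complement Theorem 1 with an upper bound. By (1), an agent influences the other only through $p$ numbers. We enumerate these numbers on a grid, in the spirit of the known approximation schemes for games of low rank [14]. Write $U_i(x_i;\hat b_j)$ for the payoff (1) with a vector $\hat b_j$ in place of $b_j$.

> For each pair $\hat b_1,\hat b_2\in[0,1]^p$ on a grid of spacing at most $\varepsilon/4$:
>
> 1. For each agent, compute $V_i=\max_{x_i}U_i(x_i;\hat b_j)$ by linear programming.
> 2. For each agent, use linear programming to look for frequencies $x_i$ with $\|b_i(x_i)-\hat b_i\|_\infty\le\varepsilon/4$ and $U_i(x_i;\hat b_j)\ge V_i-\varepsilon/2$.
> 3. If both searches succeed, return the corresponding local policies.

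Table 1: The grid algorithm.

THEOREM 2. *The grid algorithm finds an $\varepsilon$-equilibrium of a bridge game of period $p$ in time $(O(1/\varepsilon))^{2p}\operatorname{poly}(N,\log(1/\varepsilon))$.*

Proof: Changing $b_j$ by at most $\varepsilon/4$ in each coordinate changes every payoff of agent $i$ by at most $\varepsilon/4$. Rounding the bridge probabilities of an exact equilibrium therefore gives a grid pair at which both searches succeed. At any successful pair, each agent can gain at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$. □

## 5. DISCUSSION

At fixed accuracy, bridge games of period $O(\log N)$ can be solved in polynomial time. Under ETH for PPAD, Corollary 1 shows that the dependence on the period is optimal up to a factor $p^{o(1)}$ in the exponent, even if quasi-polynomial dependence on $N$ is allowed.

The hardness carries over to local policies at a finite horizon. In the games of Theorem 1, expected rewards are $p$-periodic after the first $p$ steps. Their average over a horizon $H$ is thus within $2p/H$ of $U_i$. For $H\ge8p/\varepsilon$, the finite-horizon average payoffs have an $\varepsilon/2$-equilibrium in local policies, and every such equilibrium yields a solution.

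The proof uses stationarity, since agent 1 must write the same profile in every cycle. It does not cover policies that may depend freely on time. That case remains open here, as does the existence of a polynomial-time reduction.
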